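# One Seed Set for All Groups: Multi-Objective Influence Maximization in Normalized Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-Objective Influence Maximization asks for one small seed set that reaches each of $m$ groups of users to a prescribed extent. When $m$ is large compared with the budget $k$, the known general algorithms enlarge the budget by a factor logarithmic in $m$. We remove this dependence in every *normalized* network, meaning that the weights entering each node sum to at most 1. This covers all Linear Threshold (LT) networks, and Independent Cascade (IC) networks with the customary weights $1/\text{in-degree}$.

Suppose that $k$ seeds, or even a lottery of expected size $k$, can meet all group quotas. In randomized polynomial time we find at most $18k/\varepsilon$ seeds that miss each quota by at most an $\varepsilon$ fraction of the group's size. Under LT we need only $(1+o(1))k/\varepsilon$ seeds as $\varepsilon\to0$, and the leading constant 1 is optimal unless $NP\subseteq BPP$. Under the same assumption, this determines the trade-off between budget and maximin fairness in LT networks, asymptotically for small shares. Normalization is essential: under IC, any fixed excess of in-weight over 1 brings back the logarithmic hardness.

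## 1 INTRODUCTION

*Influence Maximization* (IM) is the task of selecting $k$ users of a social network so that a message started at them spreads widely [13]. A campaign usually cares about who receives the message. Gershtein, Milo and Youngmann [10] therefore introduced *Multi-Objective IM*, which maximizes the influence over one group subject to constraints on other *emphasized groups*. Their groups are defined by Boolean queries over user attributes, and their analysis treats the number of groups as a constant. Such queries, however, easily produce many more groups than seeds.

*Example 1.1.* A health agency wants an announcement to reach every combination of district, age bracket and language. It can recruit a hundred messengers, and there are tens of thousands of combinations. Splitting the budget among the groups is impossible.

*Example 1.2.* The agency could draw its messengers from a lottery that serves every group in expectation [3]. But the campaign runs once, and the drawn set may leave many groups unreached. The agency would like one seed set that does what the lottery promises.

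The standard remedy in both examples is a logarithmic factor more seeds [15, 11]. Its usual justification is a reduction from Set Cover, in which a user is reached with certainty by any one of many neighbors. No such user exists under the LT model. Nor does one exist under IC with weights $1/d_{in}$, which are used in the experiments of [10] and in much of the literature. We prove that in these networks the number of groups does not affect the budget needed for a given additive error.

Our contributions are as follows.

**Approximation lower bounds.** We allow an algorithm $bk$ seeds and an error of $\varepsilon|g|$ on each group $g$. Unless $NP\subseteq BPP$, normalized networks require $b\ge 1/\varepsilon-2$. Under IC with in-weights up to $1+\rho$, for any fixed $\rho>0$, one needs $b\ge(1-o(1))\ln m$ (Section 3).

**The Peel algorithm.** In any normalized network, under IC or LT, Peel turns a lottery of expected size $k$ into a single set of $O(k/\varepsilon)$ seeds. *Every user* is reached with at least the probability that the lottery gives her, minus $\varepsilon$. The guarantee therefore holds for all $2^n$ groups at once (Section 4.1).

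**The Sharp algorithm.** Under LT, $(1+o(1))k/\varepsilon$ seeds suffice as $\varepsilon\to0$. This matches the lower bound, including its leading constant (Section 4.2).

**Maximin fairness.** Suppose that, under LT, $k$ seeds can reach a $\theta$ share of every group, and we may use $\beta k/\theta$ seeds for a fixed $\beta\ge1$. Unless $NP\subseteq BPP$, the best share that can be guaranteed efficiently is $(1-1/\beta+o(1))\theta$ as $\theta\to0$ (Section 5).

Our errors are additive. When the benchmark is a single seed set, our bounds improve on the logarithmic ones once $\ln m$ is large compared with $1/\varepsilon$. Sections 6 and 7 discuss related work and open questions. All proofs appear in Appendix A.

## 2 PRELIMINARIES

This section recalls the diffusion models and defines the fractional benchmark that we use.

### 2.1 Influence Maximization

A network is a directed graph $G=(V,E,W)$ on $n$ nodes, without self-loops, with rational weights $W(w,v)\in[0,1]$.

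*Definition 2.1.* The *in-weight* of $v$ is $\sum_w W(w,v)$. A network is *normalized* if every in-weight is at most 1.

We use the live-edge form of the two models [13]. Nodes choose their *live* incoming edges independently of one another, and $(w,v)$ is live with probability $W(w,v)$. Under IC all edges are independent. Under LT each node has at most one live incoming edge, so the network is necessarily normalized.

The *reverse reachable set* $R_u$ consists of the nodes having a live path to $u$, including $u$ itself [4]. For a seed set $S$ and a group $g\subseteq V$, let
$$p_u(S)=\Pr[R_u\cap S\ne\emptyset],\qquad I_g(S)=\sum_{u\in g}p_u(S).$$

### 2.2 Backward walks

The *backward walk* is the Markov chain that moves from $v$ to $w$ with probability $W(w,v)$, and stops with the remaining probability. Under LT, $R_u$ is traced by the backward walk from $u$ until the walk stops or repeats a node. We call this ordered set the *LT path* from $u$.

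**Observation 2.2 (prefix property).** *Condition on an initial segment $v_0,\dots,v_j$ of an LT path. The remainder, starting at $v_j$, is distributed as a fresh LT path from $v_j$, cut just before its first node in $\{v_0,\dots,v_{j-1}\}$.*

To obtain the fresh path, resample the choices of $v_0,\dots,v_{j-1}$. All other choices are still unexposed.

### 2.3 Lotteries and fractional seed sets

For $x\in\mathbb R_{\ge0}^V$, write $x(A)=\sum_{v\in A}x_v$ and $|x|=x(V)$. The vector $x|_A$ equals $x$ on $A$ and is zero elsewhere. We write $\mathbb E[Y;\mathcal E]$ for $\mathbb E[Y\mathbf 1_{\mathcal E}]$. Define
$$F_u(x)=\mathbb E\min\{1,x(R_u)\}.$$
A *lottery* is a random seed set $T$, independent of the live edges. If $x_v=\Pr[v\in T]$, then $|x|=\mathbb E|T|$, and a union bound gives $\mathbb E\,p_u(T)\le F_u(x)$. It therefore suffices to compete with $F_u(x)$.

## 3 PROBLEM FORMULATION

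### 3.1 Multi-Objective IM with many groups

We use the explicit-value version of the problem [10, Section 4.3]. The number of groups is part of the input.

*Definition 3.1.* An instance consists of a network, a budget $k$, possibly overlapping groups $g_1,\dots,g_m$, and quotas $q_2,\dots,q_m$. It is *feasible* if some lottery $T$ with $\mathbb E|T|\le k$ satisfies $\mathbb E\,I_{g_i}(T)\ge q_i$ for all $i\ge2$. We denote by $q_1$ the maximum of $\mathbb E\,I_{g_1}(T)$ over these lotteries.

*Definition 3.2.* A *$(b,\varepsilon)$-algorithm* is a randomized polynomial-time algorithm that, on every feasible instance, returns with probability at least $2/3$ a set $S$ satisfying
$$|S|\le bk,\qquad I_{g_i}(S)\ge q_i-\varepsilon|g_i|\quad(i=1,\dots,m).$$

Allowing lotteries in the benchmark strengthens our upper bounds. Our lower bounds hold even when a single set of at most $k$ seeds meets the quotas.

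### 3.2 Approximation lower bounds

**Theorem 3.3.** *Fix $0<\varepsilon<1/3$ and $b<\lceil1/\varepsilon\rceil-2$. Unless $NP\subseteq BPP$, there is no $(b,\varepsilon)$-algorithm under LT or under IC, even with weights $1/d_{in}$.*

Once in-weights exceed 1, no constant $b$ suffices.

**Theorem 3.4.** *Fix $\varepsilon,\rho,\xi\in(0,1)$. Unless $NP\subseteq BPP$, there is no $((1-\xi)\ln m,\varepsilon)$-algorithm for IC networks with in-weights at most $1+\rho$.*

Both theorems follow by short reductions from known covering problems. Our main work is to match the first.

## 4 ALGORITHMS

**Theorem 4.1 (main theorem).** *Let $\varepsilon,\delta\in(0,1]$. For any number of groups:*

1. *On normalized networks, under IC or LT, there is an $(18/\varepsilon,\varepsilon)$-algorithm.*
2. *Under LT, there is a $((1+\delta)/\varepsilon,\varepsilon)$-algorithm whenever $\varepsilon\le(\delta/75)^{106}$.*

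*The running times are polynomial in the input size and $1/\varepsilon$.*

Part 2 is an asymptotic statement, and we have not optimized its exponent. Both algorithms begin with a sampled coverage LP, as does the RMOIM algorithm of [10].

**Lemma 4.2.** *Given a feasible IC or LT instance and $\zeta\in(0,1)$, one can find with high probability a vector $x\in[0,1]^V$ with $|x|\le k$ and $\sum_{u\in g_i}F_u(x)\ge q_i-\zeta|g_i|$ for all $i$. The time is polynomial in the input size and $1/\zeta$.*

It remains to round $x$. Our rounding procedures never look at the groups.

### 4.1 The Peel algorithm

In a normalized network, define the *exposure*
$$M_u(x,S)=\sum_{v\notin S}x_v\Pr[\text{the backward walk from }u\text{ visits }v\text{ without first visiting }S].$$
This is the expected weight of the distinct nodes visited before $S$. It is linear in $x$, nonincreasing in $S$, and exactly computable by solving linear systems.

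**Lemma 4.3.** *In a normalized network the following hold for every node $u$ and every $x\ge0$.*

1. *Under IC or LT, $\mathbb E[x(R_u);R_u\cap S=\emptyset]\le M_u(x,S)$.*
2. *If $x$ is supported on a nonempty set $A$, then $M_u(x,S)\le\max_{a\in A}M_a(x,S)$.*
3. *If $S$ contains each $v$ independently with probability $\min\{1,\lambda x_v\}$, then $\mathbb E\,M_u(x,S)\le1/\lambda$.*

Part 2 is the maximum principle for Markov chains, and it replaces the union bound over users. After one sample, most nodes in the support of $x$ have small exposure. The weight on those nodes then contributes little to *every* user's exposure. We remove this weight and sample the rest at twice the rate.

**Algorithm 1: Peel$(x,\varepsilon)$.**

1. Let $B_1$ be the support of $x$.
2. For $j=1,2,\dots$, while $B_j\ne\emptyset$:
   - Put each $v\in B_j$ in $S_j$ independently with probability $\min\{1,2^{j+2}x_v/\varepsilon\}$.
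   - Set $B_{j+1}=\{v\in B_j: M_v(x|_{B_j},S_j)>2^{-j}\varepsilon\}$.
3. Return $S=\bigcup_jS_j$.

**Theorem 4.4.** *Let the network be normalized, $x\ge0$ and $\varepsilon>0$. Peel ends after $O(\log n)$ rounds in expectation, and $\Pr[v\in S]\le16x_v/\varepsilon$ for every $v$. Its output always satisfies $M_u(x,S)\le\varepsilon$ for all $u$. Consequently, under IC or LT,*
$$p_u(S)\ge F_u(x)-\varepsilon\qquad\text{for all }u.$$

From now on, a call to Peel is repeated until $|S|\le17|x|/\varepsilon$. By Markov's inequality this takes at most 17 attempts in expectation.

### 4.2 The Sharp algorithm

Throughout this subsection the model is LT. A user whose path has $x$-weight of order $\varepsilon$ is owed a probability of only that order. For small $\varepsilon$, reaching her with any constant probability is therefore enough. We first show that such weak coverage can be bought at an almost exact price.

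**Proposition 4.5.** *Under LT, let $y\ge0$ and $0<\gamma\le1/100$. Algorithm 2 returns a set $S$ with $|S|\le(1+4\gamma)|y|$ such that, for every $u$,*
$$\Pr[y(R_u)\ge1+3\gamma]\ge\gamma\quad\Longrightarrow\quad p_u(S)\ge\gamma^{24}.$$

The algorithm has two phases. A greedy phase charges each seed to almost one unit of weight that it newly covers. This handles paths that follow predictable routes. The uncovered nodes with unpredictable routes turn out to have very little total weight, so Peel handles them cheaply.

**Algorithm 2: Touch$(y,\gamma)$.**

1. Let $h=\gamma^9$ and $\Phi(S)=\sum_vy_v\min\{1,p_v(S)/h\}$.
2. Starting from $S_1=\emptyset$, repeatedly add a node of the support of $y$ whose marginal gain in $\Phi$ is at least $1-2\gamma$. Stop when all nodes of the support have gain at most $1-\gamma$.
3. Define $\Delta_{vw}=p_v(S_1\cup\{w\})-p_v(S_1)$ and $\ell_v=\sum_wy_w\min\{\Delta_{vw},h\}$.
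4. Find sets $U$ and $B$ such that
$$\{v:p_v(S_1)\le\gamma h/2\}\subseteq U\subseteq\{v:p_v(S_1)\le\gamma h\},$$
$$\{v\in U:\ell_v>\gamma^4\}\subseteq B\subseteq\{v\in U:\ell_v\ge\gamma^4/2\}.$$
5. Let $S_2=\text{Peel}(y|_B,\gamma^3)$. Return $S_1\cup S_2$.

The full algorithm first runs a cheap, coarse Peel. It then applies Touch to the nodes that the coarse seeds have a noticeable chance of missing.

**Algorithm 3: Sharp$(x,\varepsilon,\delta)$.**

1. Let $\eta=\delta/25$, $\gamma=\eta^4$ and $y=(1+3\eta)x/\varepsilon$.
2. Let $Z=\text{Peel}(y,1/\eta)$, and define $\mu_v=1-p_v(Z)$.
3. Find $D$ with $\{v:\mu_v\le\gamma^2/2\}\subseteq D\subseteq\{v:\mu_v\le\gamma^2\}$.
4. In the subnetwork induced by $V\setminus D$, with unchanged weights, let $S'=\text{Touch}(y|_{V\setminus D},\gamma)$.
5. Return $S=Z\cup S'$.

Each test in Algorithms 2 and 3 leaves a gap between the values that must pass and those that must fail. The tested quantities are Lipschitz functions of probabilities $p_v(\cdot)$, with polynomially bounded constants. By Hoeffding's inequality, fresh samples therefore implement all tests correctly with high probability, in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$. The guarantees for both algorithms refer to this event.

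**Theorem 4.6.** *Under LT, let $x\in[0,1]^V$, $\varepsilon,\delta\in(0,1]$ and $\varepsilon_0=(\delta/25)^{106}$. Sharp returns a set $S$ with $|S|\le(1+\delta)|x|/\varepsilon$ and*
$$p_u(S)\ge\min\{1,\varepsilon_0/\varepsilon\}\cdot\max\{0,F_u(x)-\varepsilon\}\qquad\text{for all }u.$$

The leading constant cannot be improved even with unlimited computation. For $\varepsilon<1$, take $\lceil k/\varepsilon\rceil-1$ isolated nodes. A uniformly random $k$-subset reaches each of them with probability above $\varepsilon$, so all of them must be seeded.

### 4.3 Extensions

**Candidates and costs.** Both algorithms select seeds only from the support of $x$. Theorem 4.1 therefore also holds when the benchmark and the output are restricted to a given candidate set. Since Peel bounds each inclusion probability, its expected cost is at most $16/\varepsilon$ times the cost of $x$, for any nonnegative seed costs.

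**General thresholds.** The rounding does not need submodularity. In the general threshold model [13], each node $v$ has a monotone function $f_v$ into $[0,1]$ with $f_v(\emptyset)=0$. The node becomes active once $f_v$ of its active in-neighbors reaches an independent uniform threshold. Here $p_u(S)$ denotes the probability that $u$ becomes active.

**Proposition 4.7.** *Suppose that adding $w$ to any set raises $f_v$ by at most $W(w,v)$, where $W$ is normalized. If $x$ is the vector of marginals of a lottery $T$, then $S=\text{Peel}(x,\varepsilon)$ satisfies $p_u(S)\ge\mathbb E\,p_u(T)-\varepsilon$ for all $u$.*

## 5 CONNECTION TO MAXIMIN FAIRNESS

The *share* of a seed set is $\min_iI_{g_i}(S)/|g_i|$, for nonempty groups $g_i$. Maximizing it is the maximin fair IM problem [8, 20], a case of the robust submodular problem of [15]. In the next theorem, "achievable" means achievable by a randomized polynomial-time algorithm.

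**Theorem 5.1.** *Consider LT instances with any number of groups, in which some $k$ seeds have share at least a given rational $\theta\in(0,1]$.*

1. *For every $\delta\in(0,1]$ there is $c_\delta>0$ such that, for every $\theta$, share $c_\delta\theta$ is achievable with $(1+\delta)k/\theta$ seeds.*
2. *Fix $\delta\in(0,1)$ and $\theta=1/d$ for an integer $d\ge2$. Under the Unique Games Conjecture, no positive share is achievable with $(1-\delta)k/\theta$ seeds, unless $NP\subseteq BPP$.*
3. *Fix $\beta\ge1$ and $\xi\in(0,1]$. For every sufficiently small fixed $\theta$, share $(1-1/\beta-\xi)\theta$ is achievable with $\beta k/\theta$ seeds. Share $(1-1/\beta+\xi)\theta$ is not, unless $NP\subseteq BPP$.*

Only part 2 uses the Unique Games Conjecture, a proof of which has recently been announced [18].

## 6 RELATED WORK

For a constant number of monotone submodular objectives, Chekuri, Vondrák and Zenklusen [5] obtain a $(1-1/e-\varepsilon)$-approximation without extra seeds. Udwani [21], Tsang et al. [20], and Spaeh and Miyauchi [19] allow more objectives. They require that $m$ be small compared with $k$, or that single elements contribute only an $O(\varepsilon^2/\log m)$ fraction of the optimum.

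For unrestricted $m$, Krause et al. [15], He and Kempe [11], and Anari et al. [1] give multiplicative guarantees with a logarithmic factor more seeds. Fish et al. [8] study the case in which every user is a group, and prove hardness results. Becker et al. [3] obtain constant approximations by returning a lottery. We know of no earlier bound for general LT networks that returns a single set with a budget factor independent of both $m$ and $n$.

Several of our tools have precedents. In a network of depth one, the factor $1/\varepsilon$ comes from threshold rounding in the style of Hochbaum [12]. Repeated sampling that removes a logarithm while bounding inclusion probabilities appears in Varadarajan's work on geometric covering [22]. Avena and Gaudillière [2] construct random sets of states whose hitting time, *averaged over the set*, is the same from every start. We need one set that works for all starts.

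The truncated potential in Algorithm 2 follows [15]. Lemma A.1 is an LT analogue of the gluing inequalities that Kozma and Nitzan proposed for percolation [16]. Its proof combines path switching, as in [9], with the standard loop-erasure decomposition [17].

## 7 CONCLUSION AND FUTURE WORK

In normalized IC and LT networks, a budget factor of $O(1/\varepsilon)$ serves any number of groups with additive error $\varepsilon$. Under LT the optimal factor is $(1+o(1))/\varepsilon$ as $\varepsilon\to0$, unless $NP\subseteq BPP$.

Two questions remain. For normalized IC networks, we have only placed the leading constant between 1 and 18. For LT, we do not know whether $k/\varepsilon$ seeds suffice for every $\varepsilon$, without a lower-order term.

## A MISSING PROOFS

### A.1 Proofs of Section 3

We use three published results. Each holds for every fixed $\xi>0$.

- For $d\ge3$, minimum vertex cover in $d$-uniform hypergraphs is NP-hard to approximate within $d-1-\xi$ [6].
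- Under the Unique Games Conjecture, for $d\ge2$, it is NP-hard to approximate within $d-\xi$ [14].
- Set Cover on $N$ elements is NP-hard to approximate within $(1-\xi)\ln N$ [7].

In each reduction we run the supposed algorithm for every $k$ and keep the smallest valid cover obtained. The objective group $g_1$ is irrelevant.

**Proof of Theorem 3.3.** Let $d=\lceil1/\varepsilon\rceil-1$, so that $d\ge3$ and $1/d>\varepsilon$. Given a $d$-uniform hypergraph, create a node for each vertex and a node $u_e$ for each hyperedge $e$. Add an edge of weight $1/d$ from each vertex of $e$ to $u_e$. Each $\{u_e\}$ is a group with quota $1/d$.

A vertex cover meets all quotas in both models. Conversely, a solution with error $\varepsilon$ reaches every $u_e$ with positive probability, so it contains $u_e$ or a vertex of $e$. Replacing each selected $u_e$ by a vertex of $e$ gives a cover that is no larger. We thus obtain a $b$-approximation with $b<d-1$. ∎

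**Proof of Theorem 3.4.** We may assume that $\rho$ and $\varepsilon$ are rational. Choose a constant $r$ with $(1-\rho)^r\le(1-\varepsilon)/2$. Given a Set Cover instance, create a node for each set. For each element $e$, create a private directed path with edges of weight 1, ending in a node $u_e$. Each set containing $e$ sends edges of weight $\rho$ to $r$ nodes of this path, and different sets use different nodes. All in-weights are at most $1+\rho$.

Give each group $\{u_e\}$ the quota $(1+\varepsilon)/2$. A set cover meets all quotas. The quota exceeds $\varepsilon$, so any solution with error $\varepsilon$ contains, for each $e$, a set containing $e$ or a node of its private path. As before, this yields a cover that is no larger. Since $m=N+1$, the theorem follows from [7]. ∎

### A.2 Proofs of Section 4.1

**Proof of Lemma 4.3.** (1) Suppose that $v\in R_u$ and $R_u\cap S=\emptyset$. Then some simple live path from $v$ to $u$ avoids $S$. The edges of a simple path enter distinct nodes, so the path is live with probability equal to the product of its weights. This is also the probability that the backward walk from $u$ begins by tracing that path in reverse.

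For different simple paths from $v$ to $u$, these events of the walk are disjoint. Each implies that the walk visits $v$ without first visiting $S$. Take a union bound over the paths, multiply by $x_v$, and sum over $v$.

(2) The walk collects no weight before its first visit to $A$. If it has met $S$ by then, it collects none at all. Otherwise, apply the strong Markov property at that visit.

(3) Fix the walk, and list its distinct nodes $v_1,v_2,\dots$ in order of first visit. Put $s_j=\min\{1,\lambda x_{v_j}\}$, so that $x_{v_j}(1-s_j)\le s_j/\lambda$. The expected weight collected before $S$ is
$$\sum_jx_{v_j}\prod_{i\le j}(1-s_i)\le\frac1\lambda\sum_js_j\prod_{i<j}(1-s_i)\le\frac1\lambda.\qquad∎$$

**Proof of Theorem 4.4.** Condition on $B_j$. By Lemma 4.3(3), $\mathbb E\,M_v(x|_{B_j},S_j)\le2^{-j-2}\varepsilon$. By Markov's inequality, each $v\in B_j$ remains in $B_{j+1}$ with probability at most $1/4$. Hence $\Pr[v\in B_j]\le4^{1-j}$. This bounds the expected number of rounds and gives
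$$\Pr[v\in S]\le\sum_{j\ge1}4^{1-j}\,2^{j+2}x_v/\varepsilon=16x_v/\varepsilon.$$

The sets $A_j=B_j\setminus B_{j+1}$ partition the support of $x$. For $a\in A_j$,
$$M_a(x|_{A_j},S)\le M_a(x|_{B_j},S_j)\le2^{-j}\varepsilon.$$
By Lemma 4.3(2), $M_u(x|_{A_j},S)\le2^{-j}\varepsilon$ for every node $u$. Summing over $j$ gives $M_u(x,S)\le\varepsilon$. Finally, by Lemma 4.3(1),
$$F_u(x)\le p_u(S)+\mathbb E[x(R_u);R_u\cap S=\emptyset]\le p_u(S)+\varepsilon.\qquad∎$$

### A.3 Proofs of Section 4.2

The model in this subsection is LT. An LT path is not a Markov chain, because it ends when it meets its own past. The first two lemmas limit this effect.

**Lemma A.1.** *If $p_v(S)\ge c>0$ for all $v\in A$, then for every $u$,*
$$\Pr[R_u\cap A\ne\emptyset,\ R_u\cap S=\emptyset]\le2\sqrt{p_u(S)}/c.$$

**Proof.** All paths are written in the direction of the backward walk. Let $\pi(P)$ be the product of the transition probabilities along $P$. We consider only paths with $\pi(P)>0$.

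Let $\Gamma_v$ be the set of simple paths from $v$ that meet $S$ exactly at their last node. Their total weight is $p_v(S)$. Let $\mathcal P$ be the set of simple paths from $u$ that avoid $S$ and meet $A$ exactly at their last node. The probability in the lemma, multiplied by $c$, is at most
$$\Sigma=\sum_{P\in\mathcal P}\ \sum_{Q\in\Gamma_{\mathrm{end}(P)}}\pi(P)\pi(Q).$$

*Switching.* Fix such a pair, let $v$ be the end of $P$, and let $z$ be the first node of $P$ that lies on $Q$. Following $P$ up to $z$, and $Q$ from then on, gives a path $K\in\Gamma_u$. The remaining edges form a closed walk $C=P[z,v]\,Q[v,z]$, and $\pi(P)\pi(Q)=\pi(K)\pi(C)$.

If $z=v$, then $C$ is trivial and $K=PQ$. Otherwise $C$ visits $z$ only at its two ends, and it avoids $S$ and the nodes of $K$ before $z$. Call such a closed walk a *loop of $K$ at $z$*. In both cases $K$ and $C$ determine the concatenation $PQ$. They therefore determine the pair, since $P$ ends at the first node of $PQ$ in $A$.

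Let $r_z(K)$ be the total weight of the loops of $K$ at $z$. Let $r(K)=\sum_zr_z(K)$, summing over the non-final nodes of $K$. We have shown that
$$\Sigma\le\sum_{K\in\Gamma_u}\pi(K)\,(1+r(K)).$$

*Bounding the loops.* Insert an arbitrary finite sequence of loops at each non-final node of $K$. The result is a walk from $u$ that first meets $S$ at its end. The walk determines $K$ and the inserted loops: its last visit to $u$ ends the loops at $u$, the next node is the second node of $K$, and so on. The total weight of these walks is at most 1. Since $\sum_{i\ge0}r^i\ge e^r$, we obtain
$$\sum_{K\in\Gamma_u}\pi(K)\,e^{r(K)}\le1.$$

Put $a=p_u(S)=\sum_K\pi(K)$. If $a=0$, then $\Sigma=0$. Otherwise Jensen's inequality gives $\sum_K\pi(K)r(K)\le a\ln(1/a)$. Hence $\Sigma\le a(1+\ln(1/a))\le2\sqrt a$. ∎

**Lemma A.2.** *Let $Z\subseteq V$, $\mu_v=1-p_v(Z)$ and $\gamma\in(0,1)$. If $\mu_v\le\gamma^2$ for all $v\in D$, then for every $u$,*
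$$\Pr[R_u\cap D\ne\emptyset,\ R_u\cap Z=\emptyset]\le2\gamma.$$

**Proof.** Let $D'=\{v:\mu_v\le\gamma\}\supseteq D$. Suppose that an LT path reaches a node outside $D'$ before meeting $Z$. By the prefix property, it then avoids $Z$ altogether with probability at least $\gamma$. Thus, for every $v$,
$$\Pr[\text{the LT path from }v\text{ reaches }V\setminus D'\text{ before meeting }Z]\le\mu_v/\gamma.\tag{1}$$

On the event in the lemma, let $a$ be the first node of the path in $D'$, and let $b$ be its first node in $D$. The node $b$ does not precede $a$. There are two cases.

- The path ends by stepping to a node that precedes $a$. That node lies outside $D'$, so the fresh path from $b$ reaches $V\setminus D'$ before meeting $Z$. By (1), this has probability at most $\gamma$.
- The path ends in any other way. Its remainder from $a$ is then the entire fresh path from $a$, which therefore avoids $Z$. This has probability at most $\gamma$, since $\mu_a\le\gamma$.

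Adding the two bounds proves the lemma. ∎

**Proof of Proposition 4.5.** *Size.* Since $0\le\Phi\le|y|$, we have $|S_1|\le|y|/(1-2\gamma)\le(1+3\gamma)|y|$.

For $v\in U$, adding $w$ to $S_1$ raises $\min\{1,p_v/h\}$ by at least $(1-\gamma)\min\{1,\Delta_{vw}/h\}$. The stopping rule therefore gives
$$\sum_{v\in U}y_v\min\{1,\Delta_{vw}/h\}\le1\qquad\text{whenever }y_w>0.\tag{2}$$
Multiplying by $hy_w$ and summing over $w$ yields $\sum_{v\in U}y_v\ell_v\le h|y|$. Hence $y(B)\le2\gamma^5|y|$, and $|S_2|\le34\gamma^2|y|\le\gamma|y|$. This proves the size bound.

*Coverage.* Suppose for contradiction that $\Pr[y(R_u)\ge1+3\gamma]\ge\gamma$ and $p_u(S)<\gamma^{24}$. Lemma A.1, applied to $S_1$ with $A=V\setminus U$ and $c=\gamma^{10}/2$, gives
$$\Pr[R_u\not\subseteq U,\ R_u\cap S_1=\emptyset]\le4\gamma^2.$$
Theorem 4.4, Lemma 4.3(1) and Markov's inequality give
$$\Pr[y(R_u\cap B)>\gamma,\ R_u\cap S_2=\emptyset]\le\gamma^2.$$
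Let $H=\{v\in U\setminus B:y_v>0\}$. It follows that
$$\Pr[y(R_u\cap H)\ge1+2\gamma]\ge\gamma-\gamma^{24}-5\gamma^2\ge\gamma/2.\tag{3}$$

List the nodes of $H$ on the LT path as $v_1,v_2,\dots$, and put $Y_j=\sum_{i\le j}y_{v_i}$. Let $J$ be the first index with $Y_J\ge1+2\gamma$, or the length of the list if there is no such index. For $v\in H$ we have $\Delta_{vv}=1-p_v(S_1)\ge h$, so (2) implies $y_v\le1$. Thus $Y_J\le3$. Define
$$L=\sum_{i<j\le J}y_{v_i}y_{v_j}\mathbf 1[\Delta_{v_iv_j}<h].$$
We bound $\mathbb EL$ in two ways.

By (2) with $w=v_j$, the nodes $v_i$ with $i\le j$ and $\Delta_{v_iv_j}\ge h$ have total weight at most 1. They include $v_j$ itself. On the event in (3), therefore,
$$L\ge\sum_{j\le J}y_{v_j}\max\{0,Y_j-1\}\ge\int_1^{1+2\gamma}(t-1)\,dt=2\gamma^2.$$
Hence $\mathbb EL\ge\gamma^3$.

For the upper bound, condition on the path up to $v_i=v$. This segment determines whether $i\le J$. The remainder is a prefix of a fresh copy of $R_v$. Consider the sum
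$$\sum_{j:\,i<j\le J}y_{v_j}\mathbf 1[\Delta_{vv_j}<h].$$
It is always at most 3, and the fresh copy meets $S_1$ with probability at most $\gamma h$. Moreover, $\Delta_{vw}=\Pr[w\in R_v,\ R_v\cap S_1=\emptyset]$. So the conditional expectation of the sum is at most
$$3\gamma h+\sum_{w:\,\Delta_{vw}<h}y_w\Delta_{vw}\le3\gamma h+\ell_v\le2\gamma^4,$$
where we used $v\in U\setminus B$. Multiply by $y_{v_i}$ and sum over $i\le J$. This gives $\mathbb EL\le6\gamma^4<\gamma^3$, a contradiction. ∎

**Proof of Theorem 4.6.** *Size.* We have $|Z|\le17\eta|y|$ and $|S'|\le(1+4\gamma)|y|$. Since $\eta\le1/25$,
$$|S|\le(1+18\eta)(1+3\eta)|x|/\varepsilon\le(1+\delta)|x|/\varepsilon.$$

*A second moment.* Fix $u$. Let $N$ be the $y$-weight of the LT path before its first node in $Z$, or of the whole path if it avoids $Z$. From any starting node, the expectation of this quantity is at most $1/\eta$ by Theorem 4.4.

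We have $N^2\le2\sum_iy_{v_i}N_i$, where $v_i$ runs over the nodes counted by $N$, and $N_i$ is the part of $N$ collected from $v_i$ onward. By the prefix property, $N_i$ has conditional expectation at most $1/\eta$. Consequently,
$$\mathbb E[y(R_u)^2;R_u\cap Z=\emptyset]\le\mathbb EN^2\le2/\eta^2.\tag{4}$$

*Coverage.* Put $d_u=\mathbb E[x(R_u);R_u\cap Z=\emptyset]$. Then
$$F_u(x)\le p_u(Z)+d_u,\qquad d_u\le\varepsilon/\eta.$$
Let $\mathcal E$ be the event that $R_u\cap Z=\emptyset$ and $y(R_u)\ge1+3\gamma$.

Suppose first that $\Pr[\mathcal E]\le3\gamma$. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E[y(R_u);R_u\cap Z=\emptyset]\le1+3\gamma+\sqrt{6\gamma}/\eta\le1+3\eta.$$
Thus $d_u\le\varepsilon$, and $p_u(S)\ge F_u(x)-\varepsilon$.

Suppose instead that $\Pr[\mathcal E]>3\gamma$. By Lemma A.2, with probability greater than $\gamma$ the path avoids $D$ and has $y$-weight at least $1+3\gamma$. In particular $u\notin D$. The LT path in the induced subnetwork is the original path cut before its first node in $D$, so Proposition 4.5 applies to $u$ there.

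Hence, with probability at least $\gamma^{24}$, the original path reaches $S'$ before visiting $D$. Note that $Z\subseteq D$. The first node $s\in S'$ on the path has $\mu_s>\gamma^2/2$. By the prefix property, the remainder avoids $Z$ with at least this probability. Therefore
$$p_u(S)-p_u(Z)\ge\gamma^{26}/2\ge\eta^{105}\ge(\varepsilon_0/\varepsilon)\,d_u.$$
It follows that $p_u(S)\ge\min\{1,\varepsilon_0/\varepsilon\}F_u(x)$. Both cases imply the claimed bound. ∎

### A.4 Remaining proofs of Section 4

**Proof of Lemma 4.2.** For each $u$, sample $O(n\zeta^{-2}\log(2n/\zeta))$ copies of $R_u$, and let $\hat F_u$ be the empirical version of $F_u$. Both functions are 1-Lipschitz in $\ell_1$. Apply Hoeffding's inequality with error $\zeta/6$, and take a union bound over all users and a grid of mesh $\zeta/(6n)$. With high probability, $|\hat F_u-F_u|\le\zeta/2$ throughout $[0,1]^V$, for all $u$.

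Maximize $\sum_{u\in g_1}\hat F_u(x)$ over $x\in[0,1]^V$, subject to
$$|x|\le k,\qquad\sum_{u\in g_i}\hat F_u(x)\ge q_i-\zeta|g_i|/2\quad(i\ge2).$$
With one auxiliary variable per sample, this is an LP of polynomial size. The marginals of an optimal lottery are feasible and have objective value at least $q_1-\zeta|g_1|/2$. Passing from $\hat F$ back to $F$ loses at most another $\zeta|g_i|/2$ for each group. ∎

**Proof of Theorem 4.1.** For part 1, apply Lemma 4.2 with $\zeta=\varepsilon/18$, followed by $\text{Peel}(x,17\varepsilon/18)$.

For part 2, put $\varepsilon'=\varepsilon/(1+\delta/3)$. Apply Lemma 4.2 with $\zeta=\varepsilon-\varepsilon'$, followed by $\text{Sharp}(x,\varepsilon',\delta/3)$. The hypothesis gives $\varepsilon'\le\varepsilon_0$, and the output has size at most $(1+\delta/3)^2k/\varepsilon\le(1+\delta)k/\varepsilon$.

In both parts, sum the guarantee for individual users over each group. ∎

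**Proof of Proposition 4.7.** Fix a set $T$. Let $h_u$ be the probability that the backward walk from $u$ visits $T\setminus S$ without first visiting $S$. We show that $p_u(S\cup T)-p_u(S)\le h_u$, even when any set of nodes is blocked from becoming active. The proof is by induction on the number of unblocked nodes.

The claim is immediate if $u$ is blocked or belongs to $S\cup T$. Otherwise, block $u$ as well, and let $A\subseteq A'$ be the final active sets for the seeds $S$ and $S\cup T$. These sets are independent of the threshold of $u$. By the induction hypothesis,
$$p_u(S\cup T)-p_u(S)=\mathbb E[f_u(A')-f_u(A)]\le\sum_wW(w,u)\Pr[w\in A'\setminus A]\le\sum_wW(w,u)h_w=h_u.$$

Finally, $h_u\le M_u(\mathbf 1_T,S)$. Averaging over the lottery gives $\mathbb E\,p_u(T)\le p_u(S)+M_u(x,S)\le p_u(S)+\varepsilon$. ∎

### A.5 Proofs of Section 5

**Proof of Theorem 5.1.** For the algorithms, give each group $g$ the quota $\theta|g|$ and add a dummy objective.

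(1) Apply Lemma 4.2 with $\zeta=\delta\theta/8$, followed by $\text{Sharp}(x,\varepsilon,\delta/3)$ with $\varepsilon=\theta/(1+\delta/3)$. The output has at most $(1+\delta)k/\theta$ seeds. Every user satisfies $p_u(S)\ge\varepsilon_0(F_u(x)-\varepsilon)$, where $\varepsilon_0=(\delta/75)^{106}$. Since $\theta-\varepsilon\ge\delta\theta/4$, the share is at least $\varepsilon_0\delta\theta/8$.

(2) Use the network from the proof of Theorem 3.3 with $d=1/\theta$. A positive share would yield a $(1-\delta)d$-approximation for hypergraph vertex cover, contrary to [14].

(3) For the algorithm, apply Theorem 4.1(2) with $\delta=\xi$ and $\varepsilon=(1+\xi)\theta/\beta$. Its hypothesis holds for small $\theta$.

For hardness, let $b=\beta/\theta$ and $d=\lfloor b\rfloor+2$, so that $b<d-1$ and $1/d<\theta$. Start from the same hypergraph network. Add a hub with an edge of weight
$$w_0=\frac{\theta-1/d}{1-1/d}$$
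to every $u_e$, and change the other weights to $(1-w_0)/d$. A minimum vertex cover, of size $\kappa$, together with the hub has share at least $\theta$.

Any seed set with share greater than $w_0$ yields a vertex cover that is no larger. An algorithm that exceeds share $w_0$ would therefore find a cover of size at most $b(\kappa+1)$. Instances with bounded $\kappa$ can be solved exactly, so this gives an approximation factor strictly below $d-1$, contrary to [6]. Finally, $w_0/\theta\to1-1/\beta$ as $\theta\to0$. ∎
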